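# The Price of Conservative Reinforcement Learning Is Set by the Policy Advantage of the Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning (RL) in which the agent's cumulative value may never fall behind that of a baseline policy by more than $\epsilon$ per episode. With $S$ states, $A$ actions and horizon $H$, the best known regret bound pays an additive $H^3SA/\epsilon$ for this guarantee, because the baseline funds all exploration. We show that the baseline only has to fund a first improvement, whose gains can then be reinvested.

Let $\lambda\ge1$ bound the ratio of the baseline's suboptimality gap to its policy advantage. Up to logarithmic factors and the trivial cap $HT$, the minimax regret over $T$ episodes is

$$\sqrt{H^3SAT}+\min\Big\{\frac{H^3SA}{\epsilon},\ \frac{\lambda H^3A}{\epsilon}+\lambda\sqrt{H^4SAT}\Big\}.$$

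One algorithm attains this rate without knowing $\lambda$, and the lower bound holds for $\lambda\ge4$ and $H\gtrsim\log S$. If the baseline has distribution mismatch coefficient $C$, the optimal coefficient of $1/\epsilon$ is $\min\{C,S\}H^3A$. The method extends to continuous state spaces, where this coefficient does not depend on the dimension.

## 1 Introduction

In conservative exploration, an agent takes over a system that runs a trusted *baseline policy* of value $\mu_0$. It must learn a better policy, and its cumulative value must at all times be at least a $1-\alpha$ fraction of the baseline's (Wu et al., 2016). Each episode thus provides a slack of $\epsilon=\alpha\mu_0$. In applications such as marketing or healthcare, the slack is small and the number of states is large.

Yang et al. (2022) explain the cost of this constraint through a *budget*. A non-conservative algorithm falls behind the baseline by some amount before overtaking it, and the agent saves up that amount by playing the baseline. In tabular Markov decision processes (MDPs) this gives worst-case regret $\widetilde O(\sqrt{H^3SAT}+H^3SA/\epsilon)$. The second term makes the bound vacuous for the first $H^2SA/\epsilon$ episodes.

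Their analysis sees the baseline only through its value. But the baseline is a policy in the same MDP. Once the agent has corrected it in one state, it owns a policy that earns budget faster. This raises two questions. When can exploration pay for itself, and what is the true price of the constraint for a given baseline?

### 1.1 Our Contributions

We answer both questions using two standard quantities from policy optimization (Definition 1).

- The ratio $\lambda$ compares the baseline's suboptimality gap with its *policy advantage*, the total gain available from changing one stage at a time.
- The *distribution mismatch coefficient* $C$ measures how well the baseline covers the states of an optimal policy.

We always have $\lambda\le C$. Neither quantity requires the baseline to cover actions, so it may be deterministic.

**Lower Bounds.** We prove that two separate costs are unavoidable (Theorem 1). The first is the cost of finding one improvement. The second is the time that improvements need to repay their cost, which does not depend on $\epsilon$.

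**Upper Bounds.** We give one algorithm, which knows neither $\lambda$, $C$ nor the gap.

- In terms of $\lambda$, it matches the lower bound in all of $S,A,H,T,\epsilon,\lambda$ (Theorem 4).
- In terms of $C$, it matches the $1/\epsilon$ term in every parameter. A factor $\sqrt H$ remains in one other term.
- It extends to arbitrary state spaces with the same coefficient of $1/\epsilon$ (Corollary 5).

For example, at $T=H^2SA/\epsilon$ the previous bound is still the trivial $HT$, while ours is $\widetilde O(\lambda(1/S+\sqrt\epsilon)HT)$. Our bounds also show that the generic budget lower bound of Yang et al. cannot hold for every problem class (Appendix C).

| Setting | Budget from the baseline (Yang et al., 2022) | Our upper bound | Our lower bound |
|---|---|---|---|
| Tabular MDPs, $\lambda\le\kappa$ | $R_0+P_0$ | $R_0+\min\{P_0,\frac{\kappa H^3A}{\epsilon}+\kappa\sqrt H R_0\}$ | the same |
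| Tabular MDPs, $C\le\kappa$ | $R_0+P_0$ | $R_0+\min\{P_0,\frac{\kappa H^3A}{\epsilon}+\sqrt{\kappa H}R_0\}$ | $R_0+\min\{P_0,\frac{\kappa H^3A}{\epsilon}+\sqrt{\kappa}R_0\}$ |
| Bandits with $S$ contexts | $\sqrt{SAT}+SA/\epsilon$ | $\sqrt{SAT}+A/\epsilon$ | |
| Lipschitz contexts in $[0,1]^d$ | $R_d+A/\epsilon^{d+1}$ | $R_d+A/\epsilon$ | |

*Table 1: Worst-case regret, up to logarithms and capped at $HT$. Here $R_0=\sqrt{H^3SAT}$, $P_0=H^3SA/\epsilon$ and $R_d=A^{1/(d+2)}T^{(d+1)/(d+2)}$. In the last two rows, the second column applies the budget calculation of Yang et al. to these settings.*

### 1.2 Main Difficulties and Technique Overview

#### 1.2.1 Lower Bounds

The argument of Wu et al. (2016) limits exploration on an instance where the baseline is optimal, and then changes one arm. This captures the cost of the first improvement only. For the second cost we need instances in which many improvements exist, and we must show that the agent cannot use them to fund itself.

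We treat every unknown transition as an investment. A multiplicative change of measure shows that its expected revenue is a small fraction of the amount spent on it. The bound adds up over investments of different sizes, so one lemma covers all our constructions.

#### 1.2.2 Upper Bounds

**Certifying small gains.** Correcting one state raises the value by an amount proportional to the probability of that state, typically $1/S$. Certifying this from whole-episode returns would bring back the factor $S$. We certify the advantage by paired rollouts from that state. We then measure the probability of the state under the baseline, which uses no budget.

**Choosing where to invest.** The budget must be concentrated on a few states. Sampling states uniformly can miss a small set of frequent ones, while sampling by frequency wastes draws on repeats. We sample uniformly above a random frequency threshold.

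**Keeping the baseline's coverage.** An improved policy may no longer cover the useful states. We therefore always experiment around the original baseline, and use the improved policy only to earn budget.

### 1.3 Related Work

Conservative exploration has been studied in multi-armed bandits (Wu et al., 2016), linear bandits (Kazerouni et al., 2017; Garcelon et al., 2020b), contextual bandits (Deb et al., 2024) and MDPs (Garcelon et al., 2020a; Yang et al., 2022). Li et al. (2023) impose the constraint in every episode. In each case the additive term grows with the statistical complexity of the whole problem.

Wu et al. consider falling back on the best certified arm, and note that it improves their algorithm by only a constant factor. Garcelon et al. (2020b) also play safe non-baseline arms. Katariya et al. (2019) explore by exchanging parts of a baseline action. Our use of realized returns to monitor the non-conservative algorithm follows Wu et al., Garcelon et al. (2020b) and Du et al. (2021).

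Policy advantage and distribution mismatch come from Kakade and Langford (2002). The ratio $\lambda$ is the gradient domination constant at the baseline (cf. Agarwal et al., 2021). Exploration that grows geometrically out of earlier findings appears in incentivized exploration (Sellke and Slivkins, 2023; Schiffer and Sellke, 2025), under a Bayesian constraint.

Our schedule is a universal restart sequence in the style of Luby et al. (1993). Subsampling to find good arms is used by Katz-Samuels and Jamieson (2020). Our hard instances adapt the tree and waiting states of Domingues et al. (2021), and multiplicative changes of measure appear in Foster et al. (2021).

## 2 Preliminaries

**Notations.** Fix a failure probability $\delta\in(0,1)$, and put
$$\iota=c_0\log\frac{2SAHT}{\delta\min\{\epsilon,1\}}$$
for a large absolute constant $c_0$. The relation $\lesssim$ hides absolute constants. The relation $\preceq$ and the symbol $\widetilde O$ also hide fixed powers of $\iota$.

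**Tabular MDPs.** An MDP has $S$ states, $A$ actions and $H$ stages. Transitions and rewards may depend on the stage, and rewards lie in $[0,1]$. The initial state is drawn from a fixed unknown distribution. A possibly randomized policy $\pi$ has value functions $Q_h^\pi,V_h^\pi$, state distributions $d_h^\pi$ and expected return $V^\pi$. An optimal policy $\pi^\star$ has return $V^\star$.

For the baseline $\pi_0$, write $\mu_0=V^{\pi_0}$, $\Delta_0=V^\star-\mu_0$ and $d_h=d_h^{\pi_0}$. Its advantages are
$$G_h(s,a)=Q_h^{\pi_0}(s,a)-V_h^{\pi_0}(s),\qquad g_h(s)=\max_aG_h(s,a)\in[0,H].$$
The performance difference lemma (Kakade and Langford, 2002) states that
$$V^\pi-\mu_0=\sum_h\mathbb E_{s\sim d_h^\pi,\,a\sim\pi_h(s)}\,G_h(s,a).\tag{1}$$

**Non-conservative exploration.** For any given number $m\geq1$ of episodes, the algorithm MVP has regret $\widetilde O(\sqrt{H^3SAm})$ with high probability (Zhang et al., 2024, Theorem 1). We prepend a dummy initial state and restart it on a doubling schedule. The bound then holds for all $m\le T$ simultaneously, with probability at least $1-\delta/4$.

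**Connection with bandits.** A contextual bandit with i.i.d. contexts is the case $H=1$.

## 3 A Framework for Reinvesting the Budget

The agent knows $\pi_0$, $\mu_0$, $T$ and the slack $\epsilon\in(0,H]$. It plays $\pi_t$ in episode $t$, and its regret is $R_T=\sum_{t\le T}(V^\star-V^{\pi_t})$. We call $V^{\pi}-\mu_0+\epsilon$ the *surplus* of $\pi$. The conservative constraint is
$$\sum_{j\le t}\big(V^{\pi_j}-\mu_0+\epsilon\big)\ge0\qquad\text{for all }t\le T.\tag{2}$$

### 3.1 Policy Advantage of a Baseline

**Definition 1.** The policy advantage $\Gamma$, the ratio $\lambda$ and the mismatch coefficient $C$ are
$$\Gamma=\sum_h\mathbb E_{s\sim d_h}g_h(s),\qquad\lambda=\max\Big\{1,\frac{\Delta_0}{\Gamma}\Big\},\qquad C=\max_{h,s}\frac{d_h^{\pi^\star}(s)}{d_h(s)}.$$
Here $0/0=0$, and infinite values are allowed.

By (1),
$$\Delta_0\le\sum_h\mathbb E_{s\sim d_h^{\pi^\star}}g_h(s)\le C\,\Gamma,\tag{3}$$
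so $\lambda\le C$. In a contextual bandit, every baseline has $C=1$. If any two next-state distributions at the same stage agree within a factor $\kappa$, every baseline has $C\le\kappa$.

### 3.2 Budgets and Probes

Let $\widetilde{\mathfrak A}$ be a non-conservative algorithm. Assume that with probability at least $1-\delta/4$, its regret after $m$ episodes is at most $\mathsf R(m)$ for all $m\le T$. Its budget, as in Yang et al. but with an allowance for noise, is
$$B=H+\max_{0\le m\le T}\big\{\mathsf R(m)+2H\sqrt{m\iota}-(\Delta_0+\epsilon)m\big\}.$$
For MVP, maximizing the quadratic in $\sqrt m$ gives
$$B\preceq \frac{H^3SA}{\Delta_0+\epsilon}.\tag{4}$$

The baseline earns this budget at rate $\epsilon$. We raise the rate with short experiments.

**Definition 2.** A *probe* takes an allowance $b>0$ and a length $n\le T$. It plays at most $n$ fresh episodes and returns a policy $\hat\pi$ and a number $\hat g$. It is *safe* if, on every instance and input, the following hold with probability at least $1-\delta/(4T)$:

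1. every partial sum of $\mu_0-V^{\pi_t}$ over its episodes is at most $b$;
2. $V^{\hat\pi}\ge\mu_0+\hat g$.

Let $p(n,y)$ be the probability that it returns $\hat g\ge2y$ on input $(ny,n)$. Its *doubling time* at income $y$ is
$$D(y)=\min\Big\{T,\ \min_{n\le T\text{ a power of two}}\frac{n}{p(n,y)}\Big\}.$$

## 4 Regret Lower Bound

**Theorem 1.** There is an absolute constant $c_1$ such that the following holds for all $\kappa\ge4$, $S\ge5$, $A\ge2$, $H\ge c_1\log S$, $0<\epsilon\le H/8$ and $T\ge1$.

(a) Suppose an algorithm satisfies (2) with probability at least $3/4$ on every instance with $\lambda\le\kappa$. Then on some such instance, with probability at least $3/8$,
$$R_T\gtrsim\min\Big\{HT,\ \sqrt{H^3SAT}+\min\Big\{\frac{H^3SA}{\epsilon},\ \frac{\kappa H^3A}{\epsilon}+\kappa\sqrt{H^4SAT}\Big\}\Big\}.$$

(b) The same holds for the class $C\le\kappa$, with $\sqrt{\kappa H^3SAT}$ in place of $\kappa\sqrt{H^4SAT}$.

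The hard instances have $\mu_0\ge H/8$, so each allowed $\epsilon$ corresponds to some $\alpha\le1$.

**Proof Sketch.** We use three families of MDPs.

- In the first, the baseline covers about $\min\{\kappa,S\}$ states. Only a few of their state, stage and action triples are improvements.
- In the second, a region of about $S$ states is profitable only after most of it has been learned. The baseline enters it with probability about $1/\kappa$, so improvements inside it earn little.
- In the third, the baseline never enters that region. Its policy advantage comes from many small improvements elsewhere, and none of them repays its cost within $T$ episodes.

In each family, the constraint caps the agent's spending below what learning requires. The proof is in Appendix A.

**Examples.** For $\kappa\ge S$, the theorem gives the worst-case tabular rate of Yang et al. For constant $\kappa$, part (a) shows that the constraint can multiply the regret by $\sqrt H$ even when the term $\kappa H^3A/\epsilon$ is negligible.

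## 5 Upper Bounds

### 5.1 The Reinvest Algorithm

The algorithm interleaves $\widetilde{\mathfrak A}$ with an *investor*. Each sees only its own episodes and is paused while the other plays. The investor holds a policy $\bar\pi$ whose surplus is certified to be at least $y$. It pays half of this income into a fund $F$ for $\widetilde{\mathfrak A}$, and spends the other half on probes.

> **Algorithm 1: Reinvest**
>
> *Investor.* Start with $\bar\pi=\pi_0$, $y=\epsilon$ and $F=0$. In cycle $i=1,2,\dots$:
> 1. Let $n$ be the largest power of two that divides $i$.
> 2. Play $\bar\pi$ for $2n$ episodes, adding $y/2$ to $F$ after each.
> 3. Run the probe on $(ny,n)$. If $\hat g\ge2y$, set $\bar\pi\leftarrow\hat\pi$ and $y\leftarrow2y$.
>
> *In each episode.* Let $Y_1,\dots,Y_m$ be the returns of $\widetilde{\mathfrak A}$ so far, and set
> $$W_m=\sum_{j\le m}(Y_j-\mu_0+\epsilon)-H\sqrt{m\iota}.$$
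> If $F+W_m\ge H$, give the episode to $\widetilde{\mathfrak A}$. Otherwise give it to the investor.

**Theorem 2.** Use a safe probe, and fix an instance and any $\bar y\in[\epsilon,H]$. With probability at least $1-\delta$, Algorithm 1 satisfies (2) and
$$R_T\le\widetilde R_T+(\Delta_0+\epsilon)T_0,\qquad T_0\preceq\min\Big\{T,\ \frac B{\bar y}+\sup_{\epsilon\le y<\bar y}D(y)\Big\}.$$
Here $\widetilde R_T$ is the regret of $\widetilde{\mathfrak A}$ in its own episodes, $T_0$ is the number of investor episodes, and an empty supremum is $0$.

The target $\bar y$ appears only in the analysis. Choosing $\bar y=\epsilon$ recovers the usual count $B/\epsilon$.

### 5.2 The Local Probe

We use a sequential *test at level* $\gamma\le H$. It receives i.i.d. samples in $[-2H,2H]$. After $j$ samples with average $\bar X_j$, put $r_j=H\sqrt{8\iota/j}$. The test accepts if $\bar X_j-r_j\ge\gamma/2$. Otherwise it rejects if $\bar X_j+r_j<\gamma$, and otherwise it continues.

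> **Algorithm 2: Local Probe**, with input $(b,n)$
>
> 0. Draw, uniformly and independently, a stage $h$, a power of two $\gamma\in[e^{-\iota},H]$ and a power of two $q\in[e^{-\iota},1]$. Set $n'=\lfloor n/3\rfloor$ and $k=\lfloor b\gamma/(10AH^2\iota)\rfloor$. If either is zero, return $(\pi_0,0)$.
> 1. *Select.* Play $\pi_0$ for $n'$ episodes. Let $\mathcal S_1$ contain the states seen at stage $h$ at least $n'q/2$ times. Draw a uniform subset $\mathcal S_2\subseteq\mathcal S_1$ of size $\min\{k,|\mathcal S_1|\}$.
> 2. *Test.* Each state of $\mathcal S_2$ tests its actions in order at level $\gamma$. It is *active* until one action is accepted or all are rejected. Play $n'$ episodes, following $\pi_0$ except in an active state at stage $h$. There, flip a fair coin. On heads take the action under test, and on tails follow $\pi_0$. Give that test the sample $2Y$ on heads and $-2Y$ on tails, where $Y$ is the return from stage $h$ onward.
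> 3. *Measure.* Let $\mathcal S_3$ contain the states with an accepted action. Play $\pi_0$ for $n'$ episodes, and count the visits $M$ to $\mathcal S_3$ at stage $h$.
> 4. Return $\hat g=\gamma\max\{M-\iota,0\}/(4n')$ and the policy $\hat\pi$ that takes the accepted actions at stage $h$ and otherwise follows $\pi_0$.

**Lemma 3.** Algorithm 2 is safe. Moreover, let $1\le\sigma\le T$, let $\nu_h\le\sigma d_h$ be probability distributions, and let $\epsilon\le U\le\sum_h\mathbb E_{\nu_h}g_h$. Put $y_\star=U/(512\iota^3\sigma H)$. Then for $\epsilon\le y\le y_\star$,
$$D(y)\preceq\frac{\sigma H^3A}{yU}+\frac{\sigma H^4SA}{U^2}.$$

The term that depends on the income is free of $S$, and the term that depends on $S$ is free of the income. This separation gives our main upper bound.

**Theorem 4.** Run Algorithm 1 with MVP and Algorithm 2. On every tabular MDP and for every baseline, with probability at least $1-\delta$, constraint (2) holds and
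$$R_T\preceq\sqrt{H^3SAT}+\min\Big\{\frac{H^3SA}{\epsilon},\ \frac{\lambda H^3A}{\epsilon}+\lambda\sqrt{H^4SAT},\ \frac{CH^3A}{\epsilon}+\sqrt{CH^4SAT}\Big\}.$$
If $\Delta_0\ge\epsilon$, we also have the problem-dependent bound
$$R_T-\widetilde R_T\preceq\min\Big\{\frac{H^3SA}{\epsilon},\ \frac{\lambda H^3A}{\epsilon}+\frac{\lambda^2H^4SA}{\Delta_0},\ \frac{CH^3A}{\epsilon}+\frac{CH^4SA}{\Delta_0}\Big\}.\tag{5}$$

Since $R_T\le HT$ always holds, Theorems 1 and 4 prove the rate in the abstract.

The probe estimates no transitions, so it can also be run on the cells of a partition.

**Corollary 5.** Consider an MDP with $A$ actions and an arbitrary state space, partitioned into $S$ known cells. Suppose each $Q_h^{\pi_0}(\cdot,a)$ varies by at most $\zeta$ within a cell. Let $\widetilde{\mathfrak A}$ have regret at most $\mathsf R$ over $T$ episodes with probability at least $1-\delta/4$. Run Algorithm 1, with Algorithm 2 applied to the cells. With probability at least $1-\delta$, constraint (2) holds and
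$$R_T\preceq\lambda\Big(H\mathsf R+H\zeta T+\sqrt{H^4SAT}+\frac{H^3A}{\epsilon}\Big).$$

For example, take i.i.d. contexts in $[0,1]^d$, mean rewards that are $1$-Lipschitz in the sup norm, any baseline, and $T\ge A$. Use cubes of side $\zeta=1/\lfloor(T/A)^{1/(d+2)}\rfloor$ and run MVP on them. Then $\lambda=1$ and $\mathsf R\preceq\sqrt{SAT}+\zeta T$, which gives the last row of Table 1.

## 6 Conclusion

We determined the minimax regret of conservative tabular RL as a function of how much the baseline can be improved locally. When the baseline covers the relevant states, the coefficient of $1/\epsilon$ does not grow with their number.

Two questions remain. For the class $C\le\kappa$, our bounds on the $\epsilon$-free term differ by $\sqrt H$. We also do not know whether the same rates are attainable when the constraint is imposed in every episode.

## A Detailed Proof for Lower Bounds

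### A.1 The Hard Instances

Let $\ell=\lfloor H/3\rfloor$ and $N=\lfloor(S-3)/2\rfloor\ge S/6$. The parameter $\gamma\in(0,1/4]$ is chosen in Section A.3. By taking $c_1$ large, we may assume that $\ell$ exceeds both $2+\log_2S$ and any fixed constant.

Every MDP below has a start state and two absorbing states $s_+,s_-$. The only reward is $1$ per stage in $s_+$ during the last $\ell$ stages. To *toss with bias* $\beta$ is to move to $s_+$ with probability $\beta$ and to $s_-$ otherwise. Each episode has exactly one toss, made before the last $\ell$ stages, so the toss is worth $\ell\beta$.

At stage 1, whatever the action, the MDP tosses with bias $1/2$ with probability $1/2$. Hence $d_h(s_\pm)\ge1/4$ for $h\ge2$. The descriptions below apply with the remaining probability $1/2$.

A *corridor* is a single state in which the agent has $\ell$ consecutive decisions. At each one, action 1 waits, and each other action tosses its own *coin*. A corridor thus has $\ell(A-1)$ coins. After $\ell$ waits, the MDP tosses with the corridor's *default* bias. The baseline always waits.

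Each coin $c$ has a size $\gamma_c$ and an independent hidden bit $\omega_c\sim\mathrm{Bernoulli}(p_c)$. It is *good* if $\omega_c=1$. A *main* coin has size $\gamma$ and bias $1/2+\omega_c\gamma$. We write $K$ for the number of main coins. Each family also specifies the *spending* $e(\pi)$ of a policy.

**Family I.** Stage 1 leads to the root of a binary tree with $L$ leaves, where $L$ is the largest power of two not exceeding $\min\{\kappa,N\}$. Action 1 goes left and the other actions go right. The leaves are corridors with main coins and default $1/2+\gamma/2$. The baseline goes to a uniformly random leaf. Here
$$K=L\ell(A-1),\qquad p_c=5/K,\qquad e(\pi)=\gamma\,\mathbb P_\pi(\text{a coin is tossed}).$$

**Family II.** At stage 1, action 1 *enters*: it leads to one of $N$ corridors, chosen uniformly. These have main coins and default $1/2$. The other actions toss with bias $1/2+\gamma/2$. The baseline takes action 1 with probability $1/\kappa$. Here
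$$K=N\ell(A-1),\qquad p_c=5N/K,\qquad e(\pi)=\gamma\,\mathbb P_\pi(\text{enter}).$$

**Family III.** This is Family II with two changes. The baseline never enters. Also, the other stage-1 actions lead to one of $N$ *side* corridors, chosen uniformly, with default $1/2+\gamma/2$. Side coins have $p_c=1/(100A)$, size $\gamma'=400\gamma/(\kappa\ell)\le\gamma$, and bias $1/2+\gamma/2-\gamma'/2+\omega_c\gamma'$. Here
$$e(\pi)=\gamma\,\mathbb P_\pi(\text{enter})+\gamma'\,\mathbb P_\pi(\text{a side coin is tossed}).$$

Each family uses at most $S$ states, all biases lie in $[1/2,3/4]$, and all $p_c\le1/100$.

Let $z_c(\pi)$ be the probability that $\pi$ tosses coin $c$. Neither $z_c$ nor $e$ depends on $\omega$. Define the *revenue* $\rho(\pi)=\sum_c\gamma_c\omega_cz_c(\pi)$, and let $v=\ell(1/2+\gamma/4)$. Comparing each toss with the bias $1/2+\gamma/2$ gives, in all three families,
$$V^\pi=v+\ell\Big(\rho(\pi)-\frac{e(\pi)}2\Big),\qquad\rho(\pi)\le\sum_c\gamma_cz_c(\pi)\le e(\pi)\le\frac\gamma2.\tag{6}$$

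The baseline has zero revenue. Its spending $e_0$ is $\gamma/(2\kappa)$ in Family II and zero otherwise. Thus $\mu_0=v-\ell e_0/2\ge\ell/2\geq H/8$, and $\mu_0$ reveals nothing about $\omega$.

Call $\omega$ *regular* if $V^\star\ge v+\ell\gamma/8$ and the instance lies in the required class. That class is $C\le\kappa$ for Families I and II, and $\lambda\le\kappa$ for Family III.

**Lemma 6.** In each family, $\omega$ is regular with probability at least $7/8$.

*Proof.* In Family I, $C\le\max\{4,L\}\le\kappa$. A good coin exists with probability at least $1-e^{-5}$, and then $V^\star=v+\ell\gamma/4$.

In Families II and III, each main corridor lacks a good coin with probability at most $e^{-5}$. By Markov's inequality, at least $3/4$ of them have one, except with probability $4e^{-5}<1/16$. Entering and tossing a good coin whenever possible then has $\rho\ge3\gamma/8$ and $e=\gamma/2$. So $V^\star\ge v+\ell\gamma/8$.

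In Family II, the baseline occupies each corridor with probability $1/(2\kappa N)$, and no policy exceeds $1/(2N)$. Hence $C\le\kappa$.

In Family III, each of the $N\ell$ side decision points has a good coin independently, with probability at least $1-e^{-1/200}\ge1/201$. Since $\ell$ is large, Chebyshev's inequality shows that at least $N\ell/400$ of them do, except with probability $1/16$. Each such point has baseline probability $1/(2N)$ and advantage $\ell\gamma'/2$. Therefore
$$\Gamma\ge\frac{\ell^2\gamma'}{1600}=\frac{\ell\gamma}{4\kappa}.$$
By (6), $\Delta_0\le\ell\gamma/4$, so $\lambda\le\kappa$. ∎

### A.2 Revenue Is a Small Fraction of Spending

Define the spending cap
$$b=\min\Big\{\frac{\gamma T}2,\ 4\gamma+\frac{6\epsilon T}\ell+3e_0T\Big\}.$$
Let $\tau$ be the largest $t\le T$ with $\sum_{j\le t}e(\pi_j)\le b$, and put $Z_c=\sum_{t\le\tau}z_c(\pi_t)$. Then $Z_c\le n_c$ always, where

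- $n_c=b/\gamma$ in Family I;
- $n_c=b/(\gamma N)$ for main coins in Families II and III;
- $n_c=T/N$ for side coins.

**Lemma 7.** Suppose $p_cn_c\gamma_c^2\le1/300$ for every coin. Suppose also that the algorithm satisfies (2) with probability at least $3/4$ for every regular $\omega$. Then for some regular $\omega$, $R_T\ge\ell\gamma T/16$ with probability at least $3/8$.

*Proof.* Fix a coin $c$ and all other bits. Let $P_0$ and $P_1$ be the laws of the agent's internal randomness and the first $\tau$ episodes when $\omega_c=0$ and $\omega_c=1$.

The event $\{t\le\tau\}$ is determined by $\pi_1,\dots,\pi_t$. So the expected number of tosses of $c$ under $P_0$ is $\mathbb E_0Z_c$. Each toss contributes at most $16\gamma_c^2/3$ to the divergence, and the chain rule gives
$$\mathrm{KL}(P_0\|P_1)\le6\gamma_c^2\,\mathbb E_0Z_c.$$

For $X\in[0,1]$, the Donsker–Varadhan inequality and $e^{-X}\le1-X/2$ give
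$$-\mathbb E_0X\le\mathrm{KL}(P_0\|P_1)+\log\mathbb E_1e^{-X}\le\mathrm{KL}(P_0\|P_1)-\tfrac12\mathbb E_1X.$$
With $X=Z_c/n_c$, this becomes $\mathbb E_1Z_c\le(2+12n_c\gamma_c^2)\,\mathbb E_0Z_c$. Averaging over the bits,
$$\mathbb E[\omega_cZ_c]\le\frac{p_c(2+12n_c\gamma_c^2)}{1-p_c}\,\mathbb EZ_c\le\frac{0.06}{0.99}\,\mathbb EZ_c\le\frac{\mathbb EZ_c}{16}.$$

Multiply by $\gamma_c$ and sum over the coins. By (6), $\mathbb E\sum_{t\le\tau}\rho(\pi_t)\le b/16$. Markov's inequality and Lemma 6 now show that, with probability at least $1-\frac14-\frac18-\frac14=\frac38$, the following all hold:

- $\sum_{t\le\tau}\rho(\pi_t)\le b/4$;
- $\omega$ is regular;
- constraint (2) is satisfied.

On this event $\tau=T$. If $b=\gamma T/2$, this follows from $e\le\gamma/2$. Otherwise $b\ge4\gamma$, and $\tau<T$ would imply $\sum_{t\le\tau}e(\pi_t)>b-\gamma/2\ge7b/8$. The total surplus at time $\tau$ would then be at most
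$$\ell\Big(\frac b4-\frac{7b}{16}\Big)+T\Big(\epsilon+\frac{\ell e_0}2\Big)\le-\frac{3\ell b}{16}+\frac{\ell b}6<0,$$
which contradicts (2).

Finally, (6) gives $V^{\pi_t}\le v+\ell\rho(\pi_t)/2$. Hence
$$R_T\ge\frac{\ell\gamma T}8-\frac{\ell b}8\ge\frac{\ell\gamma T}{16}.$$
For some regular $\omega$, the event has conditional probability at least $3/8$. ∎

### A.3 Proof of Theorem 1

For main coins, the condition of Lemma 7 reads $b\gamma\le K/1500$. For side coins it reads $1600\,T\gamma^2/(NA\kappa^2\ell^2)\le1/300$. The following choices satisfy these conditions when $c_2>0$ is a small absolute constant.

| Family | $\gamma/c_2$ | Order of $\ell\gamma T$ |
|---|---|---|
| II | $\min\{1,\sqrt{K/T}\}$ | $\min\{HT,\sqrt{H^3SAT}\}$ |
| I | $\min\{1,\frac{K\ell}{\epsilon T}\}$ | $\min\{HT,\min\{\kappa,S\}H^3A/\epsilon\}$ |
| II | $\min\{1,\frac{K\ell}{\epsilon T},\sqrt{\kappa K/T}\}$ | $\min\{HT,H^3SA/\epsilon,\sqrt{\kappa H^3SAT}\}$ |
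| III | $\min\{1,\frac{K\ell}{\epsilon T},\kappa\ell\sqrt{NA/T}\}$ | $\min\{HT,H^3SA/\epsilon,\kappa\sqrt{H^4SAT}\}$ |

The first row uses $b\le\gamma T/2$, and the others use the second term in the definition of $b$.

The largest of the first three rows gives part (b). Since $\lambda\le C$, Families I and II also lie in the class of part (a). The largest of rows 1, 2 and 4 gives that part. ∎

## B Detailed Proof for Upper Bounds

### B.1 Proof of Theorem 2

The investor and $\widetilde{\mathfrak A}$ each see only their own episodes. We may therefore regard each as an initial part of a stand-alone run, of $T$ cycles and $T$ episodes respectively. Let $\Sigma_m$ be the total surplus of the first $m$ episodes of $\widetilde{\mathfrak A}$. Each of the following fails with probability at most $\delta/4$:

- the regret bound $\mathsf R(m)$ holds for all $m\le T$;
- $\Sigma_m-2H\sqrt{m\iota}\le W_m\le\Sigma_m$ for all $m\le T$, by the Azuma–Hoeffding inequality;
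- every probe meets both requirements of Definition 2.

Assume that all three hold.

**The constraint.** By induction, $\bar\pi$ always has surplus at least $y$. Step 2 of a cycle earns at least $2ny$ and adds $ny$ to $F$. The probe never loses more than the remaining $ny$. So the investor's total surplus is at all times at least $F\ge0$.

An episode goes to $\widetilde{\mathfrak A}$ only when $F+\Sigma_m\ge H$, and it has surplus at least $-H$. Since $F$ never decreases, $F+\Sigma_m\ge0$ always holds. This proves (2).

Because the investor's surplus is nonnegative, its regret is at most $(\Delta_0+\epsilon)T_0$.

**The number of investor episodes.** We have $\Sigma_m\ge(\Delta_0+\epsilon)m-\mathsf R(m)$, and hence $H-W_m\le B$. So the investor never plays again once $F\ge B$.

Let $D$ be the supremum in the theorem. We may assume $D<T$. Fix an income $y=2^j\epsilon<\bar y$, and let $n$ and $p=p(n,y)$ attain $D(y)$. Exactly one of every $2n$ consecutive cycles uses this $n$. While the income is $y$, each such cycle doubles it with probability $p$, independently. Except with probability $e^{-\iota}$, the income therefore stays at $y$ for at most $2n\lceil\iota/p\rceil\le4\iota D$ cycles.

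There are at most $\iota$ such incomes, so these bounds fail with total probability at most $\iota e^{-\iota}\le\delta/4$. Once $y\ge\bar y$, every cycle adds at least $\bar y$ to $F$. Thus $F\ge B$ after at most
$$I=4\iota^2D+\lceil B/\bar y\rceil$$
cycles, where $B/\bar y\ge1$.

If $I>T$, the claim is trivial. Otherwise, each power of two $n\le I$ is used by at most $I/n$ of these cycles, and such a cycle lasts at most $3n$ episodes. Hence $T_0\le3I(1+\log_2I)$. ∎

### B.2 Proof of Lemma 3

We use three elementary facts.

**(F1)** Let $Z_1,\dots,Z_n\in[0,1]$ be adapted, with conditional means $\bar Z_t$. Each of the bounds
$$\sum_t Z_t\le2\sum_t\bar Z_t+\iota,\qquad\sum_t\bar Z_t\le2\sum_t Z_t+2\iota$$
fails with probability at most $e^{-\iota}$. Indeed, $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$. So $\exp\sum_t(Z_t-2\bar Z_t)$ and $\exp\sum_t(\bar Z_t/2-Z_t)$ have mean at most $1$.

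**(F2)** Consider a test at level $\gamma$ whose samples have mean $x\in[-H,H]$. By Hoeffding's inequality, $|\bar X_j-x|\le r_j$ for all $j\le T$, except with probability $2Te^{-\iota}$. On that event:

- The test accepts only if $x\ge\gamma/2$, and rejects only if $x<\gamma$.
- It stops once $2r_j\le\gamma/2$, so it uses at most $129H^2\iota/\gamma^2$ samples.
- If $x<0$, it stops once $2r_j<\gamma+|x|$. Its number of samples $j$ then satisfies
$$j|x|\le H+\frac{32H^2\iota|x|}{(\gamma+|x|)^2}\le\frac{9H^2\iota}\gamma.$$

**(F3)** Let $X\in[0,x_0]$ and $\mathbb EX\ge u>0$. Then some power of two $\gamma\in[u/4,x_0]$ satisfies
$$\gamma\,\mathbb P(X\ge\gamma)\ge\frac u{4(3+\log_2(x_0/u))}.$$
To see this, take expectations in $X\le u/2+\sum_\gamma2\gamma\mathbf 1\{X\ge\gamma\}$, where the sum runs over those powers of two.

**Safety.** Every policy used by the probe agrees with $\pi_0$ outside stage $h$. So in all three steps, the states at stage $h$ are i.i.d. with law $d_h$. The samples of the test for $(s,a)$ are i.i.d. with mean $Q_h^{\pi_0}(s,a)-V_h^{\pi_0}(s)=G_h(s,a)$. Assume that (F2) holds for all of the at most $SA$ tests.

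Only Step 2 can lose value. In its episode $t$, let $Z_t=\max\{-G_h(s,a),0\}$ if the stage-$h$ state $s$ is active with action $a$ under test. Let $Z_t=0$ otherwise. By (1), $\mu_0-V^{\pi_t}\le\bar Z_t/2$.

There are at most $kA$ tests, so (F2) gives $\sum_tZ_t\le9kAH^2\iota/\gamma$. Applying (F1) to $Z_t/H$, every partial sum of the losses is at most
$$\tfrac12\sum_t\bar Z_t\le\sum_tZ_t+H\iota\le\frac{10kAH^2\iota}\gamma\le b.$$

By (1) and (F2), $V^{\hat\pi}-\mu_0\ge\frac\gamma2d_h(\mathcal S_3)$. By (F1), $M\le2n'd_h(\mathcal S_3)+\iota$. Together these give $V^{\hat\pi}-\mu_0\ge\hat g$. The total failure probability is at most $(2SAT+2)e^{-\iota}\le\delta/(4T)$.

**Good random choices.** There is an $m\le H$ such that at least $m$ stages satisfy
$$\mathbb E_{\nu_h}g_h\ge u:=\frac U{m\iota}.$$
Otherwise, sorting the stages would give $\sum_h\mathbb E_{\nu_h}g_h<U(1+\log H)/\iota\le U$.

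Fix such a stage. By (F3), there is a power of two $\gamma\in[u/4,H]$ such that $\mathcal U_0=\{s:g_h(s)\ge\gamma\}$ has $\nu_h(\mathcal U_0)\ge u/(4\iota\gamma)$. Hence $d_h(\mathcal U_0)\ge u/(4\iota\sigma\gamma)$.

Next apply (F3) to $d_h(s)\mathbf 1\{s\in\mathcal U_0\}$, with $s$ uniform over the states. This gives a power of two $q\in[d_h(\mathcal U_0)/(4S),1]$ such that the set $\mathcal U=\{s\in\mathcal U_0:d_h(s)\ge q\}$ satisfies
$$w:=q|\mathcal U|\ge\frac{d_h(\mathcal U_0)}{4\iota}.$$

In both applications, the assumptions $U\ge\epsilon$ and $\sigma\le T$ ensure that $3+\log_2(x_0/u)\le\iota$ in (F3). They also ensure that $\gamma,q\ge e^{-\iota}$. In summary,
$$\gamma\ge\frac u4,\qquad\gamma w\ge\beta:=\frac u{16\iota^2\sigma},\qquad q\ge\frac wS,\qquad w\le1.\tag{7}$$

There are at most $2\iota$ choices for each of $\gamma$ and $q$. So Step 0 draws such a triple $(h,\gamma,q)$ with probability at least $m/(4\iota^2H)$.

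**The length.** For a large absolute constant $c_3$, let $n$ be the smallest power of two with
$$n\ge c_3AH^2\iota\Big(\frac1{y\beta}+\frac S{u\beta}\Big).$$
This $n$ is the same for all $m$ stages. We claim that
$$D(y)\le\frac{16\iota^2Hn}m.\tag{8}$$
Substituting $u$ and $\beta$ into (8) and using $m\le H$ proves the lemma.

If $n>T$, then (8) follows from $D(y)\le T$. Otherwise, run the probe on $(ny,n)$ and condition on a good triple. It suffices to show that $\hat g\ge2y$ with probability at least $1/4$.

By (7), $q\gamma^2\ge\beta u/(4S)$. The number $k_0=ny\gamma/(10AH^2\iota)$ satisfies $k_0w\ge(c_3/10)(1+Sy/u)$. In particular $k_0\ge1$, so $k\ge k_0/2$. For large $c_3$, it follows that
$$n'q\ge\frac{258AH^2\iota}{\gamma^2},\qquad kw\ge16,\qquad k\gamma w\ge64Sy.\tag{9}$$

**Success.** By a Chernoff bound and (9), every state of $\mathcal U$ is visited at least $n'q/2$ times in each of the three steps, except with probability $3Se^{-\iota}$. In particular $\mathcal U\subseteq\mathcal S_1$. We always have $|\mathcal S_1|\le\min\{S,2/q\}$.

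Condition on a set $\mathcal S_1\supseteq\mathcal U$, and let $J=|\mathcal U\cap\mathcal S_2|$. If $k\ge|\mathcal S_1|$, then $J=|\mathcal U|$. Otherwise $J$ is hypergeometric with mean
$$\frac{k|\mathcal U|}{|\mathcal S_1|}\ge\max\Big\{\frac{kw}2,\frac{k|\mathcal U|}S\Big\}\ge8,$$
and its variance is at most its mean. By Chebyshev's inequality, in both cases we have, with probability at least $1/2$,
$$J\ge1\qquad\text{and}\qquad qJ\ge w\min\Big\{1,\frac k{2S}\Big\}.$$

By (9) and (F2), each state of $\mathcal U\cap\mathcal S_2$ is visited often enough in Step 2 to finish its tests. It has an action of advantage at least $\gamma$, which is never rejected. So the state belongs to $\mathcal S_3$.

It follows that $M\ge Jn'q/2$. Since $n'q\ge258\iota$, we get $M-\iota\ge Jn'q/4$. Therefore
$$\hat g\ge\frac{\gamma qJ}{16}\ge\min\Big\{\frac{\gamma w}{16},\frac{k\gamma w}{32S}\Big\}\ge2y,$$
where the last step uses (9) and $y\le y_\star\le\beta/32$.

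All these events hold with probability at least $1/2-(3S+2SAT)e^{-\iota}\ge1/4$. This proves (8). ∎

### B.3 Proof of Theorem 4

Theorem 2 with $\bar y=\epsilon$, together with (4), gives
$$T_0\preceq\frac{H^3SA}{\epsilon(\Delta_0+\epsilon)}.\tag{10}$$
If $\Delta_0<\epsilon$, then $(\Delta_0+\epsilon)T_0\preceq\min\{\epsilon T,H^3SA/\epsilon\}\le\sqrt{H^3SAT}$, and we are done.

Now let $\Delta_0\ge\epsilon$. Take any distributions $\nu_h\le\sigma d_h$ and any $0<U\le\min\{\Delta_0,\sum_h\mathbb E_{\nu_h}g_h\}$. We claim that
$$T_0\preceq\frac{\sigma H^3A}{\epsilon U}+\frac{\sigma H^4SA}{U^2}.\tag{11}$$

If $\sigma>T$, the right side exceeds $T$. If $U<\epsilon$, it exceeds the right side of (10). Otherwise, apply Theorem 2 with $\bar y=\max\{\epsilon,y_\star\}$. Lemma 3 bounds the doubling times, and (4) gives $B/\bar y\preceq\sigma H^4SA/U^2$. This proves (11).

We use (11) with two choices, whenever the relevant coefficient is finite:

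- $\nu_h=d_h$, $\sigma=1$ and $U=\Delta_0/\lambda$, which is allowed by Definition 1;
- $\nu_h=d_h^{\pi^\star}$, $\sigma=C$ and $U=\Delta_0$, which is allowed by (3).

The instance determines which of the three resulting bounds is smallest, so one application of Theorem 2 suffices. Multiplying by $\Delta_0+\epsilon\le2\Delta_0$ gives (5).

Finally, $T_0\le T$ and $\min\{\Delta_0T,x/\Delta_0\}\le\sqrt{xT}$ for every $x>0$. With $\widetilde R_T\preceq\sqrt{H^3SAT}$, this gives the first bound of the theorem. ∎

### B.4 Proof of Corollary 5

For a cell $s$ of positive probability under $d_h$, define
$$\bar G_h(s,a)=\mathbb E_{x\sim d_h}[G_h(x,a)\mid x\in s],\qquad\bar g_h(s)=\max\{0,\max_a\bar G_h(s,a)\}.$$

The probe always reaches stage $h$ by following $\pi_0$. Hence the samples of the test for $(s,a)$ are i.i.d. with mean $\bar G_h(s,a)$. Also, taking $a$ throughout $s$ at stage $h$ changes the value by $d_h(s)\bar G_h(s,a)$. These are the only properties of $G$ used in Section B.2, so Lemma 3 holds with $\bar g$ in place of $g$.

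For $x\in s$, we have $\max_a\mathbb E[Q_h^{\pi_0}(\cdot,a)\mid s]\ge\max_aQ_h^{\pi_0}(x,a)-\zeta$. Therefore
$$\sum_h\mathbb E_{d_h}\bar g_h\ge\Gamma-H\zeta.$$

The budget satisfies $B\preceq\mathsf R+H^2/(\Delta_0+\epsilon)$. If $\lambda=\infty$, only (2) is claimed, and it follows from Theorem 2. Otherwise put $U=\Delta_0/(2\lambda)\le\Gamma/2$. There are three cases.

- If $U<\epsilon$, then $\Delta_0+\epsilon\le3\lambda\epsilon$. Taking $\bar y=\epsilon$ gives
$$(\Delta_0+\epsilon)T_0\preceq\lambda\min\{\epsilon T,\mathsf R+H^2/\epsilon\}\le\lambda(\mathsf R+H\sqrt T).$$
- If $\epsilon\le U\le H\zeta$, then $(\Delta_0+\epsilon)T_0\le3\lambda H\zeta T$.
- Otherwise, Lemma 3 applies with $\sigma=1$ and this $U$. Taking $\bar y=\max\{\epsilon,y_\star\}$ gives
$$(\Delta_0+\epsilon)T_0\preceq\lambda U\min\Big\{T,\frac{H^3A}{\epsilon U}+\frac{H^4SA}{U^2}+\frac{H\mathsf R}U\Big\}\le\lambda\Big(\frac{H^3A}\epsilon+\sqrt{H^4SAT}+H\mathsf R\Big).$$

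Adding $\widetilde R_T\le\mathsf R$ completes the proof. ∎

## C Comparison with the Lower Bound of Yang et al. (2022)

Theorem 1 of Yang et al. converts a non-conservative lower bound $\xi\sqrt T$ for any problem class into the conservative lower bound
$$\frac{\xi^2\Delta_0}{\epsilon(\epsilon+\Delta_0)}.$$
Their proof requires $T\gtrsim\xi^2/(\epsilon(\epsilon+\Delta_0))$. Read as a statement about a prescribed gap $\Delta_0$, this cannot hold for every class.

Consider contextual bandits with $S$ contexts, for which $\xi$ is of order $\sqrt{SA}$. Take a constant $\Delta_0$, $\epsilon=S^{-2}$, and $T$ of order $S^3A$. The formula gives regret of order $S^3A$. Theorem 4 gives $\widetilde O(S^2A)$ on every instance and for every baseline.

The difficulty lies in the order of choices. Their proof picks a time as a function of $\Delta_0$, and then picks an instance that is hard at that time. That instance has its own gap, which need not be the original one. Their worst-case rate for unrestricted tabular MDPs is nevertheless correct, as our Theorem 1 shows for $\kappa\ge S$.
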